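\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\title{\textsc{A Conservation Law for Privacy in Equilibrium Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how differential privacy composes when the person it protects is strategic. A consumer acts for $T$ rounds, an advertiser sees an $\eps$-differentially private report of each action, and the consumer is harmed in proportion to what the advertiser gains from learning her type. Cummings, Ligett, Pai and Roth showed, in a one-shot example, that more privacy can mean more leakage in equilibrium.

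We show that under repetition this becomes a general law, and we compute the amount. Consider any mechanism from which aggregate behavior can be estimated. In every game of this kind and in every equilibrium, as the horizon grows and $\eps$ shrinks, lifetime leakage converges to a rate--distortion value that \emph{does not depend on the mechanism}. That value is the leakage with \emph{no privacy at all}, plus the consumer's per-round cost of hiding when she has no privacy, divided by her stakes. Strong privacy therefore leaks strictly more than no privacy whenever the consumer would have done anything to protect herself, and the gap can be almost her entire secret. For uncertain horizons, we prove that mutual information integrated over the stakes is exactly independent of the mechanism, and that for a long-lived consumer with high stakes the data processing inequality is reversed.
\end{abstract}

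\section{Introduction}

Differential privacy is often applied to streams of behavior, with a privacy budget that is renewed every day \cite{Tang}. Composition theorems describe how the guarantee degrades, and after about $1/\eps^2$ reports they promise little \cite{DRV}. What an observer actually learns after that point depends on the user, who has a second defense: she can change her behavior.

Cummings, Ligett, Pai and Roth \cite{CLPR} observed that the two defenses interact. In their example, a consumer with no privacy buys a good she does not want, so that her purchase says nothing about her. When noise is added she relaxes, and the advertiser learns more. They concluded that privacy policies must be evaluated in equilibrium. This leaves two questions. Is the reversal a feature of particular examples, or is it the rule? And what takes the place of the composition theorem, once behavior responds to the mechanism?

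We answer both questions for a consumer whose loss is proportional to the advertiser's gain. She has a value $v$, correlated with a persistent type $\theta$. Taking action $a$ instead of her favorite costs her $d(v,a)$. In every round she also loses $\delta$ times the \emph{leakage} $\Lk$, the value to the advertiser of all the reports so far. Mutual information is one such measure. The key quantity is
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\Lk(a)+\frac1\delta\,\E\,d(v,a)\Big\},
\end{equation}
where the minimum is over randomized choices of a single action $a$ given $v$. It involves neither the mechanism nor the horizon. Our results are as follows.
\begin{enumerate}
\item Over a long, known horizon, lifetime leakage under strong privacy converges to $\Lambda$ in every equilibrium (Theorem \ref{thm:main}). For randomized response, it suffices that $\eps\to0$ and $\eps^2T\to\infty$.
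\item With no privacy, lifetime leakage is only the \emph{first} term of \eqref{eq:Lambda}, evaluated at a minimizer (Proposition \ref{prop:none}). In the limit, therefore,
\[
\text{leakage with strong privacy}=\text{leakage with no privacy}+\frac{\text{cost of hiding with no privacy}}{\delta}.
\]
There are games in which the advertiser identifies the type with probability $0.1\%$ when he sees every action, and over $99\%$ when he sees only private reports.
\item The same law governs the advertising game of \cite{CLPR}, repeated at a fixed price, although that game is not zero-sum (Theorem \ref{thm:ads}).
\item When the game ends at a random time, noise only moves leakage from low stakes to high stakes (Theorem \ref{thm:stakes}). For a long-lived consumer with high stakes, garbling the reports \emph{increases} leakage, and $\eps$-differential privacy implies a \emph{lower} bound on it (Theorem \ref{thm:reverse}).
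\end{enumerate}

The idea behind the main result is that a strategy can be rearranged in time. The consumer can remove a round from the middle of her life and add one at the end, or do the opposite. Neither change can help her in equilibrium, so the last round must cost about as much as a typical round. In a typical round noise is of no use to her, since the advertiser can average it out, and she pays $\delta\Lambda$, partly in hiding and partly in leakage. In the last round, noise makes hiding pointless. She must then be paying all of $\delta\Lambda$ in leakage.

\subsection{Related Literature}

The closest work is \cite{CLPR}, which builds on models with an all-or-nothing privacy choice \cite{Taylor,CP,CTW}. Several later papers find that precise monitoring can impede learning. Ekmekci et al.\ \cite{EGMSW} study a continuous-time stopping game with two types, one of them non-strategic. They show that the observer's payoff in the Markov equilibrium can be non-monotone in precision, and that he learns nothing useful in the patient limit. Si and Zhou \cite{SZ} find that precision can hurt the observer in one-shot noisy signaling. Ichihashi \cite{Ich} shows how a platform can collect data by gradually weakening its protection, and Ananthakrishnan et al.\ \cite{Anan} study privacy that buyers create for themselves. That noise makes pooling hard to sustain is also the theme of \cite{CMS}. These papers analyze particular payoffs or signal families, or reach qualitative conclusions. Our main result gives the amount of leakage, for arbitrary finite action sets and decision problems, and in all equilibria.

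Invariance to noise has a famous precedent. In Kyle's Gaussian model of insider trading \cite{Kyle}, the informativeness of prices does not depend on the amount of noise, and Nakamura \cite{Nak} applies this to Gaussian privacy noise. There the insider undoes the noise by rescaling an unbounded action, and all positive noise levels are equivalent. Here the actions are finite, the noise has arbitrary shape, and strong noise reveals more than no noise.

Our measure of leakage is the standard one for inference attacks \cite{CF}. For mutual information and $v=\theta$, \eqref{eq:Lambda} is the Lagrangian of Shannon's rate--distortion problem \cite{Sha}. Our game is a repeated game with incomplete information on one side. The martingale bound in Lemma \ref{lem:mart}, the resulting limit of the average payoff, and the device of privately simulating a round come from that theory \cite{AM,MSZ}. The constant payoff property \cite{SVV,COZ} says that optimal play earns the same average payoff over every fixed fraction of a long game. Such averages do not determine lifetime leakage, which concerns the single last round. Indeed, the average payoff has the same limit with and without privacy, and the leakage does not.

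\section{Model and Preliminaries}

A consumer has a value $v$, in an arbitrary probability space, and a type $\theta$, in a set $\Theta$ of size $m$. They are drawn once from a known joint distribution, and $\mu$ denotes the law of $\theta$. The consumer observes $v$, which may include $\theta$. The number of rounds $T$ is common knowledge. In round $t$:
\begin{enumerate}
\item The consumer takes an action $a_t$, from a set of size $k\ge2$, and suffers \emph{regret} $d(v,a_t)\in[0,1]$. Each $v$ has a \emph{favorite} action, with regret $0$.
\item A mechanism publishes a report $s_t\sim K(\cdot\mid a_t)$ from a finite set, using fresh randomness. Both players see the history $h_t=(s_1,\dots,s_t)$.
\item The advertiser chooses $y_t$ and earns $\pi(\theta,y_t)$. The consumer loses $\delta\,\pi(\theta,y_t)$. We call $\delta>0$ her \emph{stakes}.
\end{enumerate}
We allow two kinds of advertiser. Either $y$ ranges over a finite set of ads and $\pi$ is arbitrary, or $y$ is a distribution on $\Theta$ and $\pi(\theta,y)=\log y(\theta)$ is the \emph{log score}. Logarithms are natural.

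A \emph{plan} maps histories to actions. A consumer strategy $\sigma$ assigns to each $v$, measurably, a distribution over plans. This covers any use of private randomness and memory, since coins can be tossed in advance. An advertiser strategy maps histories to distributions over ads, or to forecasts. Payoffs are summed over rounds, and \emph{equilibrium} means Bayesian Nash equilibrium.

\begin{definition}
The mechanism $K$ is \emph{$\eps$-differentially private} \cite{DMNS} if $K(s\mid a)\le e^\eps K(s\mid a')$ for all $s,a,a'$. It is \emph{identifiable} if
\[
\rho=\min\Big\{\|zK\|_1:\ \textstyle\sum_a z(a)=0,\ \|z\|_1=1\Big\}>0,
\qquad\text{where } (zK)(s)=\sum_a z(a)K(s\mid a).
\]
\emph{No privacy} means $s_t=a_t$.
\end{definition}

Identifiability says that the distribution of actions in a population can be recovered from the distribution of reports, which is the usual reason for collecting them. Randomized response reports the true action with probability $\rho=(e^\eps-1)/(e^\eps+k-1)$ and a uniform action otherwise. It is $\eps$-differentially private and identifiable with this $\rho$.

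Let $G(\nu)=\max_y\sum_\theta\nu(\theta)\pi(\theta,y)$ be the advertiser's payoff at belief $\nu$. The \emph{leakage} of a random variable $Z$ is
\[
\Lk(Z)=\E\,G\big(\Pr[\theta=\cdot\mid Z]\big)-G(\mu).
\]
For the log score this is the mutual information $I(\theta;Z)$. Since $G$ is convex, leakage obeys \emph{data processing}: a randomized function of $Z$ leaks no more than $Z$. Since $G$ is continuous, there is a concave nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that $|G(\nu)-G(\nu')|\le\omega(\|\nu-\nu'\|_1)$. With finitely many ads we may take $\omega(x)=x\max|\pi|$.

For a consumer strategy $\sigma$, write
\[
D_t=\E\,d(v,a_t),\qquad L_t=\Lk(h_t),\qquad c_t=D_t+\delta L_t,\qquad C(\sigma)=\sum_{t=1}^Tc_t .
\]
We have $0=L_0\le L_1\le\dots\le L_T$, and we call $L_T$ the \emph{lifetime leakage}.

\section{Equilibrium Analysis}

We first show that an equilibrium strategy solves a minimization problem.

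\begin{lemma}\label{lem:min}
An equilibrium exists. In every equilibrium, the consumer's strategy minimizes $C$.
\end{lemma}
\begin{proof}
Existence is standard and is checked in the Appendix. Let $\Psi(\sigma,y)$ be the consumer's expected total loss. The advertiser's best responses maximize $\Psi(\sigma,\cdot)$, and $\max_y\Psi(\sigma,y)=C(\sigma)+T\delta G(\mu)$. If $(\sigma,y)$ is an equilibrium, then for every $\sigma'$,
\[
\max_{y'}\Psi(\sigma,y')=\Psi(\sigma,y)\le\Psi(\sigma',y)\le\max_{y'}\Psi(\sigma',y').\qedhere
\]
\end{proof}

Taking $T=1$ and no privacy shows that the minimum in \eqref{eq:Lambda} is attained.

\subsection{No Privacy}

\begin{proposition}\label{prop:none}
For every mechanism, $\min_\sigma C(\sigma)\le T\delta\Lambda$. With no privacy, in every equilibrium and every round, $a_t$ attains the minimum in \eqref{eq:Lambda} and $L_t=\Lk(a_t)$. In particular, $L_T=\Lambda-D_T/\delta$.
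\end{proposition}
\begin{proof}
The consumer can draw $a$ once from a minimizer of \eqref{eq:Lambda} and repeat it. Then each $h_t$ is a randomized function of $a$, so $c_t\le\delta\Lambda$. With no privacy, every strategy has $c_t\ge D_t+\delta\Lk(a_t)\ge\delta\Lambda$. By Lemma \ref{lem:min}, both of these inequalities are equalities in equilibrium.
\end{proof}

\subsection{Strong Privacy}

The next lemma says that in a typical round, the consumer's true action carries little information beyond the past reports. For a function $f(v,\theta)$ with values in $[0,1]$, define
\[
M_t=\E[f\mid h_t],\qquad
z_t^f(a)=\E\big[(f-M_{t-1})\one\{a_t=a\}\,\big|\,h_{t-1}\big],\qquad
e_t(f)=\E\|z_t^f\|_1 .
\]
Equivalently, $e_t(f)=\E\big|\E[f\mid h_{t-1},a_t]-M_{t-1}\big|$.

\begin{lemma}\label{lem:mart}
If $K$ is identifiable, then every strategy satisfies
\begin{align}
\frac1T\sum_{t=1}^T e_t(f)&\le\frac{\sqrt{\operatorname{Var}f}}{\rho\sqrt T},\label{eq:mart}\\
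\frac1T\sum_{t=1}^T c_t&\ge\delta\Lambda-\delta\,\omega\Big(\frac{\sqrt m}{\rho\sqrt T}\Big).\label{eq:avg}
\end{align}
\end{lemma}
\begin{proof}
The entries of $z_t^f$ sum to zero. Given $a_t$, the report $s_t$ is independent of $(v,\theta,h_{t-1})$, so
\[
(z_t^fK)(s)=\E\big[(f-M_{t-1})\one\{s_t=s\}\,\big|\,h_{t-1}\big].
\]
Hence $\rho\,e_t(f)\le\E\|z_t^fK\|_1=\E|M_t-M_{t-1}|$. Martingale increments are orthogonal, so $\sum_t\E(M_t-M_{t-1})^2\le\operatorname{Var}f$. Cauchy--Schwarz gives \eqref{eq:mart}.

Let $f_\theta$ be the indicator of type $\theta$. The expected $\ell_1$ distance between the posteriors given $(h_{t-1},a_t)$ and given $h_{t-1}$ is $\sum_\theta e_t(f_\theta)$. By data processing and concavity of $\omega$,
\[
\Lk(a_t)\le\Lk(h_{t-1},a_t)\le L_{t-1}+\omega\Big(\sum_\theta e_t(f_\theta)\Big).
\]
Also $D_t+\delta\Lk(a_t)\ge\delta\Lambda$ and $L_{t-1}\le L_t$, so $c_t\ge\delta\Lambda-\delta\,\omega(\sum_\theta e_t(f_\theta))$. Average over $t$, and use concavity, \eqref{eq:mart}, and $\sum_\theta\sqrt{\mu(\theta)}\le\sqrt m$.
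\end{proof}

We now carry out the two rearrangements. In each, the consumer runs her equilibrium strategy $\sigma$ on a \emph{virtual} history, which has the same joint law with $(v,\theta)$ as the history under $\sigma$.

\begin{lemma}[Removing a round]\label{lem:remove}
Let $K$ be $\eps$-differentially private, and let $\kappa=\omega(e^\eps-1)$. For the log score we may instead take $\kappa=\eps^2/2$. In every equilibrium and for every $t$,
\[
c_t\le\delta(L_T+\kappa).
\]
\end{lemma}
\begin{proof}
First, under any strategy, one report raises leakage by at most $\kappa$. Given a history $h$, both $\Pr[s\mid h,\theta]$ and $\Pr[s\mid h]$ are averages of the numbers $K(s\mid a)$, so their ratio lies in $[e^{-\eps},e^\eps]$. The posterior therefore moves by at most $e^\eps-1$ in $\ell_1$. For the log score, the increase is at most the largest Kullback--Leibler divergence between two rows of $K$, which is at most $\eps^2/2$ \cite{BS}.

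Now define $\sigma'$ as follows. The consumer plays rounds $1,\dots,t-1$ as under $\sigma$. She then simulates round $t$ in private: she chooses $a_t$ without taking it, samples $s_t\sim K(\cdot\mid a_t)$ herself, and appends it to the virtual history. She plays each virtual round $j>t$ in real round $j-1$. In real round $T$ she takes her favorite action.

After virtual round $j>t$, the advertiser has seen $h_j$ with $s_t$ deleted. By data processing, that round costs at most $c_j$. Before the last real round he has seen $h_T$ with $s_t$ deleted, so the last round costs at most $\delta(L_T+\kappa)$. Thus
\[
C(\sigma')\le C(\sigma)-c_t+\delta(L_T+\kappa),
\]
and $C(\sigma)\le C(\sigma')$ by Lemma \ref{lem:min}.
\end{proof}

\begin{lemma}[Inserting a round]\label{lem:insert}
For any mechanism, in every equilibrium and for every $t$,
\[
c_T\le c_t+\sum_a e_t\big(d(\cdot,a)\big).
\]
\end{lemma}
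\begin{proof}
Define $\sigma''$ as follows. The consumer plays rounds $1,\dots,t-1$ as under $\sigma$. In real round $t$ she ignores $v$, and draws an action $\tilde a$ from the law of $a_t$ given $h_{t-1}$ under $\sigma$. She leaves the resulting report out of the virtual history. She then plays virtual rounds $t,\dots,T-1$ in real rounds $t+1,\dots,T$.

The extra report is a randomized function of $h_{t-1}$, and nothing else depends on it. It therefore changes no posterior, then or later, and
\[
C(\sigma'')=C(\sigma)-c_T+\E\,d(v,\tilde a)+\delta L_{t-1}.
\]
Moreover,
\[
\E\,d(v,\tilde a)=\E\sum_a\Pr[a_t=a\mid h_{t-1}]\,\E[d(v,a)\mid h_{t-1}]
=D_t-\sum_a\E\,z_t^{d(\cdot,a)}(a)\le D_t+\sum_ae_t\big(d(\cdot,a)\big).
\]
The claim follows from $C(\sigma)\le C(\sigma'')$ and $L_{t-1}\le L_t$.
\end{proof}

Together, these lemmas determine the lifetime leakage.

\begin{theorem}[Conservation of leakage]\label{thm:main}
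Let $K$ be identifiable and $\eps$-differentially private, and let $\kappa$ be as in Lemma \ref{lem:remove}. For every $T$, every equilibrium satisfies
\[
\Lambda-\kappa-\omega\Big(\frac{\sqrt m}{\rho\sqrt T}\Big)\ \le\ L_T\ \le\ \Lambda+\frac{k}{2\delta\rho\sqrt T}.
\]
The upper bound holds for every identifiable mechanism, private or not.
\end{theorem}
\begin{proof}
Average Lemma \ref{lem:remove} over $t$ and apply \eqref{eq:avg} to get the lower bound. For the upper bound, average Lemma \ref{lem:insert} over $t$. Proposition \ref{prop:none}, \eqref{eq:mart} and $\operatorname{Var}d(v,a)\le1/4$ give $\delta L_T\le c_T\le\delta\Lambda+k/(2\rho\sqrt T)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $L^\circ$ and $D^\circ$ be the lifetime leakage and last-round regret in any equilibrium with no privacy. Along any sequence of mechanisms, horizons and equilibria with $\eps\to0$ and $\rho^2T\to\infty$,
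\[
L_T\longrightarrow L^\circ+D^\circ/\delta .
\]
For the log score, any fixed identifiable $\eps$-differentially private mechanism with $\eps^2<2D^\circ/\delta$ has $L_T>L^\circ$ in every equilibrium, for all large $T$.
\end{corollary}

Thus, in the long run, the identifiable mechanisms with the strongest privacy guarantee are the most revealing ones. The consumer gains little from them: by \eqref{eq:avg} and Proposition \ref{prop:none}, her average cost tends to $\delta\Lambda$, which is what she pays with no privacy. None of this contradicts composition. If $\eps^2T\to0$, then $I(\theta;h_T)\le T\eps^2/2\to0$. The theorem describes what happens once that guarantee has run out.

\section{Illustrations via Examples}

\subsection{From Nothing to Almost Everything}

Let $v=\theta$ be uniform on $\{1,\dots,n\}$, let $\pi(\theta,y)=\one\{y=\theta\}$, and let $\delta=1$. The actions are $0,1,\dots,n$. Action $\theta$ has regret $0$, the neutral action $0$ has regret $c\in(0,1-1/n)$, and every other action has regret $1$.

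Put $x=\Pr[a=\theta]$ and $w=\Pr[a=0]$. The advertiser can guess $\theta$ from $a$ with probability at least $x+w/n$, and the regret is $cw+1-x-w$. Hence
\[
\Lk(a)+\E\,d(\theta,a)\ge1-\tfrac1n-w\big(1-\tfrac1n-c\big)\ge c,
\]
and the value $c$ is attained exactly when $w=1$. With no privacy, then, everyone always takes the neutral action, and the advertiser guesses correctly with probability $1/n$. With strong privacy, his final success probability tends to $1/n+c$. For $n=1000$ and $c=0.99$, these are $0.1\%$ and $99.1\%$.

\subsection{A Single Bit}

Let $v=\theta$ be a uniform bit, with $d(\theta,a)=\one\{a\ne\theta\}$ and the log score. An action with error probability $x$ leaks at least $\log2-H(x)$, where $H$ is the binary entropy, and a symmetric flip attains this. The best $x$ is $1/(1+e^{1/\delta})$. So with no privacy, it is optimal for the consumer to apply $(1/\delta)$-differentially private randomized response to her own bit, once, and act on the result forever. As $\delta\to\infty$,
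\[
L^\circ\sim\frac1{8\delta^2},\qquad\text{whereas}\qquad\Lambda=\log\frac{2}{1+e^{-1/\delta}}\sim\frac1{2\delta}.
\]
The more she cares about her secret, the larger the factor by which strong privacy raises its leakage.

\subsection{Targeted Advertising}\label{sec:ads}

We now repeat the game of \cite{CLPR}, holding the price $p\in(0,1)$ fixed. The value $v$ lies in $[0,1]$, the type is a bit with $\Pr[\theta=1\mid v]=g(v)$, and $a_t=1$ means a purchase. Each decision is reported correctly with probability $q>1/2$, so $\rho=2q-1$ and $e^\eps=q/(1-q)$. The advertiser shows ad $A$ or ad $B$. After normalization, $\pi(\theta,A)=\theta-\eta$ and $\pi(\theta,B)=0$, where $\eta\in(0,1)$. The consumer earns $(v-p)a_t+\delta\one\{y_t=A\}$ in round $t$. Every consumer prefers ad $A$, so some consumers share the advertiser's interests.

\begin{assumption}\label{ass:ads}
We have $g(v)<\eta$ for all $v<p$, and $\lambda:=\E[(g(v)-\eta)\one\{v\ge p\}]>0$.
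\end{assumption}

That is, the advertiser wants to show $B$ to consumers who do not want the good, and on average wants to show $A$ to those who do. Call an equilibrium \emph{natural} if consumers with $v\ge p$ always buy. Define $\Lambda$ and $D_t$ using
\[
d(v,a)=(\eta-g(v))(p-v)\,a\,\one\{v<p\},
\]
with the minimum in \eqref{eq:Lambda} restricted to rules in which $a=1$ whenever $v\ge p$. The next result is proved in the Appendix.

\begin{theorem}\label{thm:ads}
Under Assumption \ref{ass:ads}, a natural equilibrium exists for every $T$ and every $q\in(1/2,1]$. If $q=1$, every natural equilibrium has $L_T=\Lambda-D_T/\delta$, and $a_T$ attains the minimum defining $\Lambda$. If $q<1$, every natural equilibrium has
\[
\Lambda-\frac{e^\eps-1}{2}-\frac1{\rho\sqrt{2T}}\ \le\ L_T\ \le\ \Lambda+\Big(\frac{2}{\delta\rho\sqrt T}\Big)^{1/2}.
\]
\end{theorem}

Take the running example of \cite{CLPR} at the monopoly price: $v$ is uniform, $g(v)=v$, and $p=\eta=1/2$. If the consumer with value $1/2-x$ buys with probability $b(x)$, the objective in \eqref{eq:Lambda} is
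\[
\frac18-\int_0^{1/2}\Big(x-\frac{x^2}\delta\Big)b(x)\,dx .
\]
For $\delta\ge1/2$ the minimizer is $b=1$, so $L^\circ=0$ and $\Lambda=1/(24\delta)$. The last ad matches the type with probability $1/2+2L_T$. At $\delta=1$, this is $1/2$ with no privacy and tends to $7/12$ with strong privacy. Knowing $v$ exactly would give $3/4$.

\section{Uncertain Horizons and Other Results}

Theorem \ref{thm:main} relies on a known last round. We next show that conservation and reversal also occur without one. Proofs are in the Appendix.

In Sections \ref{sec:stakes} and \ref{sec:reverse}, $v=\theta$, the prior has full support, and the advertiser uses the log score. After each round the game ends with probability $r\in(0,1]$, independently of everything else. Let $\tau$ be the last round, and let
\[
\ell_K(\delta)=\E L_\tau=I(\theta;h_\tau)
\]
be the leakage in an arbitrarily chosen equilibrium at stakes $\delta$. Let $D^*=\min_a\E\,d(\theta,a)$ be the regret of the best constant action. A \emph{garbling} of $K$ is a mechanism $KR$, where $R$ is a stochastic matrix.

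\subsection{Conservation across Stakes}\label{sec:stakes}

\begin{theorem}\label{thm:stakes}
For every $r$ and every identifiable $K$,
\[
\int_0^\infty\ell_K(\delta)\,d\delta=D^* .
\]
If $K'$ is an identifiable garbling of $K$, then $\int_x^\infty\ell_{K'}(\delta)\,d\delta\ge\int_x^\infty\ell_K(\delta)\,d\delta$ for every $x\ge0$.
\end{theorem}

\paragraph{Takeaway} This law is exact, and it includes the one-shot game $r=1$. Whatever leakage extra noise removes from markets with stakes below $x$, it adds to markets with stakes above $x$.

\subsection{A Reverse Data Processing Inequality}\label{sec:reverse}

Suppose that $D^*>0$ and that a unique action $a^*$ attains it. Put $\Delta(\theta,a)=d(\theta,a^*)-d(\theta,a)$, and
\[
\psi(\nu)=\max_a\sum_\theta\nu(\theta)\Delta(\theta,a),\qquad
\delta_0=\sup_{\nu\ne\mu}\frac{\psi(\nu)}{\KL(\nu\|\mu)} .
\]
The function $\psi$ is bounded and vanishes near $\mu$, so $\delta_0$ is finite. For an array $z=(z_\theta(a))_{\theta\in\Theta,\,a\ne a^*}$ with mean $\bar z=\sum_\theta\mu(\theta)z_\theta$, define
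\begin{gather*}
W(z)=\sum_\theta\mu(\theta)\sum_{a\ne a^*}z_\theta(a)\Delta(\theta,a),\\
Q_K(z)=\frac12\sum_{\theta,s}\frac{\mu(\theta)}{K(s\mid a^*)}\Big[\sum_{a\ne a^*}\big(z_\theta(a)-\bar z(a)\big)\big(K(s\mid a)-K(s\mid a^*)\big)\Big]^2,\\
\Gamma(K)=\sup_{z\ge0}\,\{W(z)-Q_K(z)\}.
\end{gather*}
We delete reports that never occur, so a differentially private $K$ has positive entries. The form $Q_K$ is a Fisher information, and $\Gamma(K)$ scales as its inverse.

\begin{theorem}\label{thm:reverse}
Let $\delta>\delta_0$. With no privacy, the leakage is zero for every $r$. For every identifiable $\eps$-differentially private $K$, we have $0<\Gamma(K)<\infty$ and
\[
\ell_K(\delta)=\big(\Gamma(K)+o(1)\big)\frac r{\delta^2}\qquad\text{as }r\to0 .
\]
Moreover:
\begin{enumerate}
\item $\Gamma(KR)\ge\Gamma(K)$ for every identifiable garbling $KR$, strictly if $R$ has positive entries.
\item $\Gamma(K)\ge c/\sinh^2(\eps/2)$, where $c>0$ depends only on $\mu$ and $d$.
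\end{enumerate}
\end{theorem}

\paragraph{Takeaway} Randomized response with a smaller $\eps$ is a garbling, by a positive matrix, of randomized response with a larger $\eps$. So for \emph{any} two privacy levels, the stronger one leaks strictly more about a sufficiently long-lived consumer with stakes above $\delta_0$. The leakage here is small, of order $r$, but its ranking across mechanisms is the opposite of the usual one.

\subsection{Recording Less}

Return to a known horizon. Suppose that the mechanism first replaces the action by a coarser description $\phi(a)$, and then applies identifiable noise.

\begin{observation}
Theorem \ref{thm:main} holds with $\Lambda$ replaced by $\min\{\Lk(\phi(a))+\E\,d(v,a)/\delta\}$, which is at most $\Lambda$.
\end{observation}

Indeed, the consumer always takes a cheapest action with a given description, so we may treat the descriptions as the actions. The inequality is data processing.

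\paragraph{Takeaway} In the strong-privacy limit, leakage depends on which distinctions are recorded, and recording fewer never increases it. It does not depend on how they are blurred.

\section{Concluding Remarks}

Noise and self-protection are substitutes, and in the long run the rate of substitution is exact. The effort that an unprotected consumer spends on hiding in one round reappears, under strong privacy, as additional lifetime leakage. A regulator who wants to limit what is learned about such a consumer must limit the lifetime budget, or limit what is recorded. A small per-round $\eps$ does not achieve this.

Some restriction on preferences is necessary. If the two players have common interests and actions are free, both silence and disclosure are equilibria, so no single number describes the leakage. Section \ref{sec:ads} shows that interests need not be fully opposed. How far the law extends between these cases, and whether it survives strategic pricing, remain open.

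\appendix
\section{Appendix}

\begin{proof}[Proof of existence in Lemma \ref{lem:min}]
Equilibria are the saddle points of $\Psi$, which is affine in $\sigma$ and concave in $y$. The advertiser's strategies form a product of simplices. There are finitely many plans, so the consumer's strategies form a convex weak$^*$-compact subset of $L^\infty$. Each $D_t$, and the law of $(\theta,h_t)$, is continuous in $\sigma$. Hence $\max_y\Psi(\cdot,y)$ has a minimizer $\sigma^*$, with value $\Psi^*$. A separately continuous convex--concave function on a product of compact convex sets has a saddle point \cite{Sion}. This settles the case of finitely many ads.

For the log score, mix each forecast with the uniform distribution, giving the latter weight $1/n$. This makes $\Psi$ continuous, and costs the advertiser at most $-\log(1-1/n)$ per round. So he has strategies $y^n$ with $\Psi(\sigma,y^n)\ge\Psi^*-o(1)$ for all $\sigma$. Since $\Psi(\sigma,\cdot)$ is upper semicontinuous, a limit point $y^*$ has $\Psi(\sigma,y^*)\ge\Psi^*$ for all $\sigma$. Then $(\sigma^*,y^*)$ is a saddle point.

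Lemma \ref{lem:min} holds, with the same proof, in two variants. Forbidding some actions to some values restricts $\sigma$ to a closed convex set. With a geometric horizon and $v=\theta$, the plans form a compact metric space, we use weak convergence of distributions over plans, and the geometric weights preserve the continuity properties used above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ads}]
Consider the \emph{restricted game}, in which consumers with $v\ge p$ must buy. Let $U_v(\sigma,y)$ be the expected total payoff of value $v$. Let $N(b,y)$ be the expected number of times that ad $A$ is shown under plan $b$, and let $b_1$ be the plan that always buys. With regret $d$ as in Section \ref{sec:ads}, the function $\Psi$ of Lemma \ref{lem:min} is
\[
\Psi(\sigma,y)=\delta\lambda N(b_1,y)-\E\big[\one\{v<p\}\,(\eta-g(v))\,U_v(\sigma,y)\big].
\]
The weights $\eta-g(v)$ are positive, so the equilibria of the restricted game are the saddle points of $\Psi$. Every natural equilibrium is one of them.

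\emph{Existence.} Let $(\sigma,y)$ be a saddle point. It suffices to show that $N(b,y)\le N(b_1,y)$ for every plan $b$, for then consumers with $v\ge p$ are content to always buy.

Let the advertiser keep a virtual history $\tilde h$. If $b(\tilde h_{t-1})=1$, he appends the true report to it. Otherwise he appends a fresh sample from $K(\cdot\mid0)$. He then applies $y$ to $\tilde h_t$. Averaging over his samples gives an ordinary strategy $y'$ with the same payoffs, and $N(b_1,y')=N(b,y)$.

A consumer with $v<p$ who faces $y$ can reproduce the ads that $\sigma$ obtains against $y'$. She treats the public history as $\tilde h$, and runs $\sigma$ on a private history. When $b(\tilde h_{t-1})=1$, she takes the action $a_t$ that $\sigma$ prescribes and appends the public report to her private history. Otherwise she does not buy, and appends a private sample from $K(\cdot\mid a_t)$. She buys weakly less often, so $U_v(\sigma,y')\le\max_{\sigma'}U_v(\sigma',y)=U_v(\sigma,y)$ for almost every $v<p$. Therefore
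\[
0\ge\Psi(\sigma,y')-\Psi(\sigma,y)\ge\delta\lambda\big(N(b,y)-N(b_1,y)\big).
\]

\emph{No privacy, and the lower bound.} The strategies used in Proposition \ref{prop:none} and Lemma \ref{lem:remove} respect the restriction, if we take buying to be the favorite action of $v\ge p$. Lemma \ref{lem:mart} is unchanged. Here $G(\nu)=\max\{\nu(1)-\eta,0\}$, so $\omega(x)=x/2$, and $m=2$. Both claims follow.

\emph{The upper bound.} The round inserted in Lemma \ref{lem:insert} may violate the restriction, so we modify it. Let $f=\one\{v\ge p\}$. Fix $t$ and $\gamma>0$, and let $F$ be the event that $M_{t-1}=\E[f\mid h_{t-1}]\ge\gamma$. On $F$, insert before round $t$ a round in which everyone buys, and drop the last round. Off $F$, follow $\sigma$ through round $T-1$ and take the favorite action in round $T$.

The event $F$ is public from round $t-1$ on. So rounds $1,\dots,T-1$ of $\sigma$ are each played once, with unchanged regrets and posteriors. On $F$, the remaining round has regret $d(v,1)$ and leaves the posterior where it was after $h_{t-1}$. Off $F$, it has no regret, and the advertiser's conditional expected payoff is at most his posterior probability that $v\ge p$. That contributes at most $\gamma$ in expectation. Since $G\ge0$ and $d\le1$, optimality of $\sigma$ gives
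\[
c_T\le\E[\one_F\,d(v,1)]+\delta L_{t-1}+\delta\gamma\le c_t+\Pr[F,\ a_t=0]+\delta\gamma .
\]
Consumers with $f=1$ always buy, so $z_t^f(0)=-M_{t-1}\Pr[a_t=0\mid h_{t-1}]$. Hence $\Pr[F,\ a_t=0]\le e_t(f)/\gamma$. Averaging over $t$, and using \eqref{eq:mart} and Proposition \ref{prop:none}, we get
\[
L_T\le\Lambda+\gamma+\frac1{2\gamma\delta\rho\sqrt T}.
\]
Take $\gamma=(2\delta\rho\sqrt T)^{-1/2}$.
\end{proof}

For the remaining proofs, put $\beta=1-r$ and
\[
V_K(\delta)=\min_\sigma\sum_{t\ge1}r\beta^{t-1}(D_t+\delta L_t)=\min_\sigma\E[D_\tau+\delta L_\tau].
\]
By Lemma \ref{lem:min}, every equilibrium strategy attains this minimum. Using that strategy at other stakes $\delta'$ gives the usual envelope inequality
\begin{equation}\label{eq:env}
V_K(\delta')\le V_K(\delta)+(\delta'-\delta)\,\ell_K(\delta).
\end{equation}
The best constant action shows that $V_K\le D^*$.

\begin{proof}[Proof of Theorem \ref{thm:stakes}]
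The function $V_K$ is concave and nondecreasing, and by \eqref{eq:env}, $\ell_K$ is a supergradient of it. Hence $\int_x^\infty\ell_K=V_K(\infty)-V_K(x)$ for $x>0$. Favorite actions give $0\le V_K(x)\le x\log m$, so $V_K(0+)=0$.

As $\delta\to\infty$, we have $\ell_K(\delta)\le D^*/\delta\to0$. So $I(\theta;s_t)\le L_t\to0$ for every $t$ with $\Pr[\tau=t]>0$. By Pinsker's inequality, the distances between the laws of $s_t$ given different types tend to zero. By identifiability, the same is true of $a_t$. Thus $\liminf D_t\ge D^*$, and Fatou's lemma gives $V_K(\infty)=D^*$.

It remains to show that $V_{K'}\le V_K$ when $K'=KR$. After taking $a$ and seeing the report $s'$, let the consumer privately sample $s$ with probability $K(s\mid a)R(s'\mid s)/K'(s'\mid a)$. She feeds these samples to an optimal strategy for $K$. The joint law is as if each $s$ were drawn from $K$ and then garbled by $R$. Regrets are unchanged, and leakages are no larger by data processing.
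\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reverse}]
Let $\mu_t$ be the posterior after $h_t$, and write $\KL(\nu)$ for $\KL(\nu\|\mu)$, so that $L_t=\E\,\KL(\mu_t)$. With no privacy, $h_t$ determines $a_t$, so $D_t\ge D^*-\E\,\psi(\mu_t)\ge D^*-\delta_0L_t$. Then $D^*\ge V_K(\delta)\ge D^*+(\delta-\delta_0)\ell_K(\delta)$, and the leakage is zero.

Now let $K$ be identifiable and $\eps$-differentially private, and drop it from the notation. We will show that for every $\delta>\delta_0$,
\begin{equation}\label{eq:value}
V(\delta)=D^*-r\,\Gamma/\delta+o(r).
\end{equation}
Given this, \eqref{eq:env} yields $(\delta'-\delta)\,\ell(\delta)/r\ge(\delta'-\delta)\,\Gamma/(\delta\delta')-o(1)$ for every $\delta'>\delta_0$. Letting $r\to0$, and then $\delta'\to\delta$ from each side, proves $\ell(\delta)/r\to\Gamma/\delta^2$.

We use one expansion. Suppose that the belief is $\nu$, and that type $\theta$ takes each $a\ne a^*$ with probability $rz_\theta(a)/\delta$. Since $K$ has positive entries, Taylor's theorem gives
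\begin{equation}\label{eq:taylor}
I(\theta;s)=(r/\delta)^2\big(Q(z)+o(1)\big)\quad\text{as }r\to0\text{ and }\nu\to\mu,\text{ uniformly for bounded }z.
\end{equation}

\emph{Step 1: an upper bound on $V$.} Fix $z\ge0$, and use this rule independently in every round. Then $D_t=D^*-rW(z)/\delta$. The reports are independent given $\theta$, so $L_t\le t\,I(\theta;s_1)$. Since $\E\tau=1/r$,
\[
V(\delta)\le D^*-(r/\delta)\big(W(z)-Q(z)\big)+o(r).
\]

\emph{Step 2: a potential.} Fix $\gamma\in(0,\delta-\delta_0)$. We construct a bounded function $\Phi$ such that
\begin{equation}\label{eq:Phi}
\Phi-\gamma\KL\text{ is convex},\qquad\Phi+\psi\le\delta\KL,\qquad\Phi=\delta\KL\text{ on a neighborhood }U\text{ of }\mu .
\end{equation}
Let $U'$ be a neighborhood of $\mu$ on which $\psi=0$. Outside $U'$, we have $(\delta-\gamma)\KL-\psi\ge(\delta-\gamma-\delta_0)\KL\ge c_0$ for some $c_0>0$. The tangent plane of $(\delta-\gamma)\KL$ at $\nu_0$ is $\nu\mapsto(\delta-\gamma)\sum_\theta\nu(\theta)\log(\nu_0(\theta)/\mu(\theta))$. Choose a neighborhood $U\subset U'$ of $\mu$ so small that, for $\nu_0\in U$, these planes lie between $-c_0$ and $c_0$ on the simplex. Their supremum $\Phi_0$ is convex, equals $(\delta-\gamma)\KL$ on $U$, and is at most $(\delta-\gamma)\KL-\psi$ both inside and outside $U'$. Take $\Phi=\Phi_0+\gamma\KL$.

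\emph{Step 3: reduction to one round.} For a belief $\nu$ and mixed actions $x=(x_\theta)$, let $\nu'$ be the posterior after one report. Define
\[
J(\nu,x)=\E\,\Phi(\nu')-\Phi(\nu),\qquad
w(\nu,x)=\sum_{\theta,a}\nu(\theta)x_\theta(a)\Delta(\theta,a)-\psi(\nu),
\]
and $\varphi_r(\nu)=\sup_x\{w(\nu,x)-J(\nu,x)/r\}$. Given a strategy, let $w_t$ and $J_t$ be $w$ and $J$ evaluated at $\mu_{t-1}$ and the laws of $a_t$ given $(\theta,h_{t-1})$. Then $D_t=D^*-\E w_t-\E\,\psi(\mu_{t-1})$. By \eqref{eq:Phi} and convexity of $\psi$, we have $\delta L_t\ge\E\,\Phi(\mu_t)+\E\,\psi(\mu_{t-1})$. Since $\Phi(\mu)=0$, summation by parts gives $\sum_tr\beta^{t-1}\E\,\Phi(\mu_t)=\sum_t\beta^{t-1}\E J_t$. Together,
\begin{equation}\label{eq:red}
\E[D_\tau+\delta L_\tau]\ge D^*-\sum_tr\beta^{t-1}\E[w_t-J_t/r]\ge D^*-\E\,\varphi_r(\mu_{\tau-1}).
\end{equation}

\emph{Step 4: a uniform bound.} Let $\bar x=\sum_\theta\nu(\theta)x_\theta$ and $u=\sum_\theta\nu(\theta)\|x_\theta-\bar x\|_1$. By \eqref{eq:Phi}, Pinsker's inequality and identifiability, $J\ge\gamma I(\theta;s)\ge\gamma\rho^2u^2/2$. Since $|\Delta|\le1$,
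\begin{equation}\label{eq:w}
w(\nu,x)\le u+\Big[\sum_a\bar x(a)\sum_\theta\nu(\theta)\Delta(\theta,a)-\psi(\nu)\Big]\le u .
\end{equation}
So $\varphi_r\le r/(2\gamma\rho^2)$ everywhere, and $V(\delta)\ge D^*-O(r)$ for every $\delta>\delta_0$. With Step 1, this shows that $\Gamma$ is finite. With \eqref{eq:env} at some $\delta'\in(\delta_0,\delta)$, it shows that $\ell(\delta)=O(r)$. By Pinsker's inequality, $\mu_{\tau-1}\to\mu$ in probability in equilibrium as $r\to0$.

\emph{Step 5: a sharp bound near $\mu$.} For $\nu$ near $\mu$, the bracket in \eqref{eq:w} is at most $-c_1(1-\bar x(a^*))$ for some $c_1>0$, because $a^*$ is unique. So any $x$ with $w-J/r\ge0$ has
\[
\frac{\gamma\rho^2u^2}{2r}+c_1\big(1-\bar x(a^*)\big)\le u .
\]
This forces $u=O(r)$ and $1-\bar x(a^*)=O(r)$. Each $\nu(\theta)$ is bounded below, so $x_\theta(a)=rz_\theta(a)/\delta$ for $a\ne a^*$, with $z$ bounded. Every posterior $\nu'$ is then within $O(r)$ of $\nu$, and so lies in $U$ when $r$ is small and $\nu$ is close to $\mu$. Hence $J=\delta I(\theta;s)$, and \eqref{eq:taylor} gives
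\[
w-J/r=(r/\delta)\big(W(z)-Q(z)+o(1)\big).
\]
Since $\Gamma\ge0$, we conclude that $\varphi_r(\nu)\le(r/\delta)(\Gamma+o(1))$ as $r\to0$ and $\nu\to\mu$. By Step 4, $\E\,\varphi_r(\mu_{\tau-1})\le r\Gamma/\delta+o(r)$ in equilibrium. Now \eqref{eq:red} and Step 1 prove \eqref{eq:value}.

\emph{Step 6: properties of $\Gamma$.} Let $K^*=K(\cdot\mid a^*)$. For a vector $\xi$ whose entries sum to zero, Cauchy--Schwarz gives
\[
\sum_{s'}\frac{(\xi R)(s')^2}{(K^*R)(s')}\le\sum_s\frac{\xi(s)^2}{K^*(s)} .
\]
So $Q_{KR}\le Q_K$, and $\Gamma(KR)\ge\Gamma(K)$. If $R$ has positive entries, equality requires $\xi$ to be proportional to $K^*$, and hence zero. By compactness, $Q_{KR}\le\alpha Q_K$ for some $\alpha\in(0,1)$, and rescaling $z$ gives $\Gamma(KR)\ge\Gamma(K)/\alpha$.

Finally, since $D^*>0$, some pair $(\theta,a)$ has $\Delta(\theta,a)>0$. Under $K^*$, the ratio $K(s\mid a)/K^*(s)$ has mean $1$ and lies in $[e^{-\eps},e^\eps]$. Its variance $\chi^2$ is therefore at most $(e^\eps-1)(1-e^{-\eps})=4\sinh^2(\eps/2)$. Optimizing over arrays $z$ supported on this one pair gives
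\[
\Gamma(K)\ge\frac{\mu(\theta)\Delta(\theta,a)^2}{2(1-\mu(\theta))\chi^2}
\ge\frac{\mu(\theta)\Delta(\theta,a)^2}{8(1-\mu(\theta))\sinh^2(\eps/2)}>0 .\qedhere
\]
\end{proof}

\end{document}
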